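# THE DUALITY GAP EXPONENT OF LOCAL POWER ALLOCATION IN CLUSTERED NETWORKS WITH CORRELATED RAYLEIGH FADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eisen, Gatsis, Pappas and Ribeiro learn wireless power policies by tracking a Lagrange dual to statistical accuracy. In their formulation each node sees only its own channel, and the duality gap is taken to be zero. We construct interference networks in which even an exact dual solution does not give a near-optimal policy, and we find the exact exponent of their duality gap. The examples are max-min rate problems on a fixed graph of cells, with $n$ nodes per cell, Rayleigh fading with in-cell correlation $\rho\in(0,1)$, and no shared clock or random seed.

The dual value is $\Theta(1)$, while the optimal rate decays polynomially in $n$. Its exponent is the value of an explicit program, which is semidefinite once nodes observe enough fading coefficients. If in addition all nodes are equally correlated, the exponent is a closed-form function of $\rho$ and the vector chromatic number of the graph. Policies that maximize the Lagrangian, at any nonzero prices, attain at most $n^{-(1-\rho)+o(1)}$. For two cells with all correlations $1/2$, this is $n^{-1/2+o(1)}$, against an optimum of $n^{-1/5+o(1)}$.

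***Index Terms*—** resource allocation, duality gap, local channel information, correlated fading, vector chromatic number

## 1. INTRODUCTION

Ergodic resource allocation problems are nonconvex, yet they have no duality gap when the fading law has no atoms, a strictly feasible point exists, and the policy sees the whole channel state [1–3]. Eisen et al. [4] build a learning method on this fact. They treat the sampled dual as an empirical risk and give conditions under which one Newton step per epoch minimizes it to statistical accuracy. A policy is then recovered by maximizing the Lagrangian. Their theorem bounds dual suboptimality, and the natural improvement would be a bound on the utility of the recovered policy.

The formulation in [4], however, pairs a general performance function with *local* policies, in which each node's power depends only on its own channel. The zero-gap theorems do not cover this combination. The difference is harmless for noninterfering links, as in the simulations of [4] and in [5]. With interference, the dual presumes that the nodes can switch between operating modes together. It is known that decentralized decisions can require common randomness [6, 7], and the utility region is known when a common coordination variable is available [8]. These works do not quantify how well correlated fading can replace that variable in a large network.

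This paper answers that question for clustered networks with Rayleigh fading (Section 2). We build policies from a finite-dimensional program (Section 3) and prove that they are optimal up to logarithmic factors (Section 4). The same argument bounds every policy recovered from prices. Neither bound depends on the sample size or on the dual algorithm. Section 5 evaluates the exponent in closed form.

The closest quantitative result we know is due to Mossel et al. [9]. They show that $n$ players holding noisy copies of a binary string, with pairwise correlation $\rho$, can agree on a balanced bit with probability $n^{-(1-\rho)/\rho+o(1)}$ at best. Our nodes may stay silent almost always and are constrained by a graph, which changes both the exponent and the proof. The converse uses Marton's coupling method [10] with Talagrand's inequality [11]. The policies are related to the Gaussian rounding of vector colorings by Karger, Motwani and Sudan [12].

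## 2. RESOURCE ALLOCATION WITH LOCAL POLICIES

For $m$ nodes, the problem in [4] is

$$\max_{\mathbf p,\mathbf y}\ C(\mathbf y)\quad\text{s.t.}\quad \mathbf y\le \mathbb E\,\mathbf F(\mathbf h,\mathbf p(\mathbf h)),\quad G(\mathbf y)\ge0, \tag{1}$$

where $C$ and $G$ are concave and $\mathbf p(\mathbf h)=[p^1(h^1),\dots,p^m(h^m)]$. We take $C(\mathbf y)=\min_i y^i$ and $G\equiv1$, so the problem is strictly feasible. Each $p^i$ is a measurable function with values in $[0,1]$.

Let $\Gamma$ be a simple graph on $\{1,\dots,K\}$ without isolated vertices. Write $k\sim l$ for adjacency, $\delta$ for the maximum degree, and $\chi$ for the chromatic number. Each vertex is a *cell* of $n\ge3$ nodes, so $m=Kn$. Fix $d\ge2$, $\rho\in(0,1)$ and unit vectors $a_1,\dots,a_K\in\mathbb R^K$. Node $i$ in cell $k$ observes

$$h^i=\sqrt\rho\,Za_k+\sqrt{1-\rho}\,W^i\in\mathbb R^d, \tag{2}$$

where $Z\in\mathbb R^{d\times K}$ and the $W^i$ have independent standard Gaussian entries. Distinct nodes in cells $k$ and $l$ thus have correlation $\rho\langle a_k,a_l\rangle$, and the joint law has a density.

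The first two coordinates form the node's complex channel coefficient. Its gain $g^i=((h^i_1)^2+(h^i_2)^2)/2$ is exponential with mean one. Any further coordinates represent other tones or earlier slots. Signals within a cell are orthogonal, while adjacent cells interfere with unit cross gain:

$$F^i=\log\Big(1+\frac{g^ip^i}{1+I_k}\Big),\qquad I_k=\sum_{l\sim k}\ \sum_{j\in\text{cell }l}p^j. \tag{3}$$

Let $r^i(\mathbf p)=\mathbb EF^i$. The value of (1) is $P=\sup_{\mathbf p}\min_i r^i(\mathbf p)$.

The dual function is infinite unless the rate prices $\boldsymbol\mu\ge0$ sum to one. The dual value is therefore $D=\min_{\boldsymbol\mu}\sup_{\mathbf p}\boldsymbol\mu^T\mathbf r(\mathbf p)$, with $\boldsymbol\mu$ in the simplex. Put $c_0=\mathbb E\log(1+g^i)\approx0.596$. Activating only the color class of largest total price gives, for all $\boldsymbol\mu\ge0$,

$$\frac{c_0}{\chi}\|\boldsymbol\mu\|_1\le\sup_{\mathbf p}\boldsymbol\mu^T\mathbf r(\mathbf p)\le c_0\|\boldsymbol\mu\|_1. \tag{4}$$

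In particular, $c_0/\chi\le D\le c_0$.

Call $\mathbf p$ *price-based with quality* $\kappa\in(0,1]$ if $\boldsymbol\mu^T\mathbf r(\mathbf p)\ge\kappa\sup_{\mathbf p'}\boldsymbol\mu^T\mathbf r(\mathbf p')$ for some nonzero $\boldsymbol\mu\ge0$. The Lagrangian maximizers of [4] have $\kappa=1$. Maximizing separately for each $\mathbf h$ can only raise the dual value, and the resulting policy, if it is local, again has $\kappa=1$.

**Remark 1** The policy class of (1) has no shared clock or seed. With one, the nodes could time-share and close the gap. A policy learned from samples and held fixed during an epoch belongs to the class, once we condition on the samples. We do not claim that (3) meets the smoothness assumptions of [4], and we do not contradict its theorem on dual suboptimality. Our bounds limit what any extension of that theorem can imply about (1), even for a stationary channel.

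## 3. COORDINATION THROUGH RARE FADING STATES

Set $\sigma=\sqrt{\rho/(1-\rho)}$ and $s=\sqrt{2\log n}$. Matrix norms are Frobenius norms.

We serve cell $k$ when $Z$ is near $sX_k$ and the node's private component is near $sw_k$. The node then uses power $n^{-u_k}$ and tolerates interference $n^{t_k}$. For $X_k\in\mathbb R^{d\times K}$, $w_k\in\mathbb R^d$ and $u_k,t_k\ge0$, define the cost

$$J_k=\|X_k\|^2+\|w_k\|^2+u_k+t_k,$$

and consider the program

$$\begin{aligned}\gamma_d:=\ &\min\ \max_k J_k\\ &\ \text{s.t. }\ \|w_l+\sigma(X_l-X_k)a_l\|^2+u_l+t_k\ge1\quad\text{for all ordered pairs }k\sim l.\end{aligned} \tag{5}$$

Taking $t_k=1$ and all other variables zero shows that $\gamma_d\le1$. The minimum is attained by compactness.

The costs and constraints are linear in $u$, $t$ and the Gram matrix of $K(K+1)$ vectors, namely the $w_k$ and the columns of the $X_k$. Hence $\gamma_d$ is nonincreasing in $d$, and for $d\ge K(K+1)$ it equals the value $\gamma$ of a semidefinite program. The value remains $\gamma$ if the vectors may lie in arbitrary real Hilbert spaces.

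---
**Algorithm 1** Local policy from a feasible point of (5)

1. For each cell set $b_k=s(w_k+\sigma X_ka_k)\pm(2/s)\mathbf e_1$. Choose the sign so that the first coordinate of $b_k$ has magnitude at least $2/s$.
2. Node $i$ in cell $k$ uses power $n^{-u_k}$ if $\|h^i/\sqrt{1-\rho}-b_k\|\le1/s$, and is silent otherwise.

---

**Lemma 1** *Let $A=(dK+d+2)/2$. For a fixed feasible point, Algorithm 1 gives every node of cell $k$ a rate of at least $c(\log n)^{-A}n^{-J_k}$, where $c>0$ does not depend on $n$.*

*Proof.* All implied constants are independent of $n$. If $U$ is standard Gaussian in $\mathbb R^N$, $v$ is fixed, and $\|b-sv\|=O(1/s)$, then

$$\Pr(\|U-b\|\le1/s)=\Theta\big(s^{-N}n^{-\|v\|^2}\big), \tag{6}$$

because $\|x\|^2/2=\|v\|^2\log n+O(1)$ on this ball. So the event $\|Z-sX_k\|\le1/s$ has probability $\Theta(s^{-dK}n^{-\|X_k\|^2})$.

Fix $Z$ in this event. A node $j$ of cell $l$ transmits when $W^j$ is within $1/s$ of $b_l-\sigma Za_l$. That center is within $(2+\sigma)/s$ of $s(w_l+\sigma(X_l-X_k)a_l)$. By (6),

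$$\mathbb E[p^j\mid Z]=\Theta\big(s^{-d}\,n^{-u_l-\|w_l+\sigma(X_l-X_k)a_l\|^2}\big).$$

For $l=k$ this is $\Theta(s^{-d}n^{-u_k-\|w_k\|^2})$. For $l\sim k$ it is $O(n^{t_k-1})$ by feasibility, so $1+\mathbb E[I_k\mid Z]=O(n^{t_k})$.

A transmitting node has $g^i\ge(1-\rho)/(2s^2)$. Since $\log(1+x)\ge x/2$ on $[0,1]$,

$$F^i\ge\frac{1-\rho}{4s^2}\cdot\frac{p^i}{1+I_k}.$$

Given $Z$, the variables $p^i$ and $I_k$ are independent. Apply Jensen's inequality to $1/(1+I_k)$ and multiply the estimates to get $r^i=\Omega(s^{-2A}n^{-J_k})$. ∎

## 4. CONVERSE ANALYSIS

We show that every local policy yields a feasible point of (5). Nodes in the same cell may use different functions. We may assume that all rates are positive, since otherwise the upper bounds are trivial. Define

$$q_k(z)=\frac1n\sum_{i\in\text{cell }k}\mathbb E[p^i\mid Z=z],\qquad M_k(z)=\max\Big\{1,\ n\sum_{l\sim k}q_l(z)\Big\}.$$

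Each $q_k$ is continuous with values in $(0,1]$. Put $\psi_k=-\log q_k$ and $S_k=\mathbb E[q_k(Z)/M_k(Z)]$. The first step reduces the rates to the numbers $S_k$.

**Lemma 2** *We have $\mathbb E[(1+I_k)^{-1}\mid Z]\le1/M_k(Z)$. Moreover, $\min_i r^i\le TS_k+e^{-T}$ for every $k$ and every $T\ge0$.*

*Proof.* For $x\in(0,1]$ and $p\in[0,1]$, convexity in $p$ gives $x^p\le1-(1-x)p$. The powers are independent given $Z$, so

$$\mathbb E\Big[\frac1{1+I_k}\,\Big|\,Z\Big]=\int_0^1\mathbb E[x^{I_k}\mid Z]\,dx\le\int_0^1e^{-(1-x)\mathbb E[I_k\mid Z]}\,dx\le\frac1{M_k(Z)}.$$

Next, $F^i\le Tp^i/(1+I_k)+(g^i-T)_+$ and $\mathbb E(g^i-T)_+=e^{-T}$. Take expectations, use conditional independence, and average over cell $k$. ∎

The second step limits how quickly a cell can fall silent as $Z$ moves. We regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$.

**Lemma 3** *There are continuous maps $\omega_l:\mathbb R^{d\times K}\to\mathbb R^{d}\times[0,\infty)$ with $\|\omega_l(z)\|^2=2\psi_l(z)$ such that, for all $k\sim l$ and all $z,z'$,*

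$$\|\omega_l(z)+\sigma(z-z')a_l\|^2+2\log M_k(z')\ge2\log n. \tag{7}$$

*Proof.* Write $q_l(z)=\mathbb Ef(\sigma za_l+W)$, where $f$ takes values in $[0,1]$ and $W$ is standard Gaussian in $\mathbb R^d$. Let

$$\omega=\mathbb E[Wf(\sigma za_l+W)]/q_l(z),\qquad v=\sigma(z'-z)a_l.$$

A Gaussian shift followed by Jensen's inequality gives

$$q_l(z')=\mathbb E\big[f(\sigma za_l+W)e^{\langle v,W\rangle-\|v\|^2/2}\big]\ge q_l(z)\,e^{\langle v,\omega\rangle-\|v\|^2/2}.$$

Choosing $z'$ so that $v=\omega$, and using $q_l\le1$, yields $\|\omega\|^2\le2\psi_l(z)$. Define

$$\omega_l(z)=\Big(\omega,\ \sqrt{2\psi_l(z)-\|\omega\|^2}\Big).$$

For general $z'$, the inequality above reads $2\psi_l(z')\le\|\omega_l(z)-v\|^2$. Finally, $\log M_k(z')\ge\log n-\psi_l(z')$. ∎

Let $\varphi$ be the law of $Z$, and let $H(\nu)$ denote relative entropy with respect to $\varphi$. Talagrand's inequality [11] states that any law $\nu$ with $H(\nu)<\infty$ admits a coupling of $Z_\nu\sim\nu$ and $Z_0\sim\varphi$ with

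$$\mathbb E\|Z_\nu-Z_0\|^2\le2H(\nu). \tag{8}$$

Finitely many such couplings can share the same $Z_0$: draw the other variables independently given $Z_0$.

**Lemma 4** *Every local policy with positive rates satisfies*

$$\min_kS_k\le e\,(\log n)^{dK/2}\,n^{-\gamma_d}\qquad\text{and}\qquad\min_kS_k\le n^{-\gamma}.$$

*Proof.* For the first bound, let $z_k$ maximize $e^{-\|z\|^2/2}q_k(z)/M_k(z)$, and call the maximum $B_k$. Set

$$X_k=\frac{z_k}s,\qquad(w_k,\sqrt{u_k})=\frac{\omega_k(z_k)}s,\qquad t_k=\frac{\log M_k(z_k)}{\log n}.$$

By (7) with $(z,z')=(z_l,z_k)$, this point is feasible for (5). Its costs are $J_k=\log(1/B_k)/\log n$, so some $k$ has $B_k\le n^{-\gamma_d}$. For this $k$ and $\epsilon=1/\log n$,

$$\frac{q_k(z)}{M_k(z)}\le\min\big\{1,\ n^{-\gamma_d}e^{\|z\|^2/2}\big\}\le\big(n^{-\gamma_d}e^{\|z\|^2/2}\big)^{1-\epsilon}.$$

The bound follows from $\mathbb Ee^{(1-\epsilon)\|Z\|^2/2}=\epsilon^{-dK/2}$ and $n^{\epsilon\gamma_d}\le e$.

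For the second bound we replace the points $z_k$ by random variables. Let $\nu_k$ have density $q_k/(M_kS_k)$ with respect to $\varphi$. Couple all $Z_k\sim\nu_k$ to one $Z_0$ as in (8). Integrating the logarithm of the density gives

$$\log(1/S_k)=H(\nu_k)+\mathbb E\psi_k(Z_k)+\mathbb E\log M_k(Z_k), \tag{9}$$

where all terms are finite. In the Hilbert space of square-integrable random vectors in $\mathbb R^{d+1}$, set

$$X_k=\frac{Z_k-Z_0}s,\qquad w_k=\frac{\omega_k(Z_k)}s,\qquad u_k=0,\qquad t_k=\frac{\mathbb E\log M_k(Z_k)}{\log n}.$$

The expectation of (7) at $(Z_l,Z_k)$ shows that this point is feasible. By (8) and (9), $J_k\le\log(1/S_k)/\log n$. Some $J_k$ is at least $\gamma$, which proves the claim. ∎

The two sides now meet in the main theorem.

**Theorem 1** *Consider the network (2)–(3), whose dual value lies in $[c_0/\chi,\,c_0]$.*

*(a) With $A$ as in Lemma 1 and some $c>0$ independent of $n$,*

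$$c(\log n)^{-A}\,n^{-\gamma_d}\le P\le4(\log n)^{A}\,n^{-\gamma_d}. \tag{10}$$

*(b) For every $d$, we have $P\le(1+\gamma\log n)\,n^{-\gamma}$.*

*(c) We always have $\gamma_d\ge\gamma\ge\dfrac{1-\rho}{1+3\rho}$. If $d\ge K$, then $\gamma_d\le\theta:=\dfrac{1-\rho}{1+\rho/\delta}$.*

*Proof.* Lemma 1 gives the lower bound in (a). Lemmas 2 and 4 give the upper bound in (a) with $T=\log n$, and give (b) with $T=\gamma\log n$.

For (c), take an edge $\{k,l\}$ and put $x^2=(\|X_k\|^2+\|X_l\|^2)/2$. Then $\|(X_l-X_k)a_l\|\le2x$, so feasibility and Cauchy–Schwarz give

$$1\le(1+4\sigma^2)(\|w_l\|^2+x^2)+u_l+t_k.$$

Averaging with the reversed pair gives $1\le(1+4\sigma^2)(J_k+J_l)/2$. This is the lower bound, since $1+4\sigma^2=(1+3\rho)/(1-\rho)$.

For the upper bound, note that $1/\theta=1+\sigma^2+\sigma^2/\delta$. Take orthonormal $v_1,\dots,v_K\in\mathbb R^d$, let $u_k=t_k=0$, and set

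$$w_k=\theta v_k,\qquad X_k=\theta\sigma\Big(v_ka_k^T-\frac1\delta\sum_{l\sim k}v_la_l^T\Big).$$

Then $J_k\le\theta$. For $k\sim l$, the component of $w_l+\sigma(X_l-X_k)a_l$ along $v_l$ equals one, so the point is feasible. ∎

Theorem 1 says that no local policy comes near the dual value. One might still hope that the dual identifies a nearly best local policy. The next result rules this out when $d\ge K$.

**Theorem 2** *In the network (2)–(3), let $\mathbf p$ be price-based with quality $\kappa$, and put $\lambda=2\log(2\chi/(\kappa c_0))$. Then, for every $d$,*

$$\min_ir^i(\mathbf p)\le(1+\log n)\,e^{\sqrt{8\lambda\log n}}\;n^{-(1-\rho)}. \tag{11}$$

*If $d\ge K$ and all parameters other than $n$ are fixed, this is smaller than $P$ by a factor of at least $n^{\rho(1-\rho)/(\delta+\rho)-o(1)}$.*

*Proof.* By (4), some node $i$, say in cell $k$, has $r^i\ge\kappa c_0/\chi=2e^{-\lambda/2}$. Cauchy–Schwarz, $\mathbb E(g^i)^2=2$ and Lemma 2 give

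$$(r^i)^2\le2\,\mathbb E(1+I_k)^{-2}\le2\,\mathbb E[1/M_k(Z)].$$

Thus $\mathbb E[1/M_k(Z)]\ge2e^{-\lambda}$. Since $M_k\ge1$, the set $\{M_k\le e^\lambda\}$ has measure at least $e^{-\lambda}$. Let $Z'$ have law $\varphi$ conditioned on this set. Its relative entropy is at most $\lambda$.

Pick $l\sim k$ and put $\bar q=\mathbb Eq_l(Z)$. Let $Z''$ have the law $\nu$ with density $q_l/\bar q$, so that $\log(1/\bar q)=H(\nu)+\mathbb E\psi_l(Z'')$. Couple $Z'$ and $Z''$ to one $Z_0$ as in (8). Apply (7) at $(Z'',Z')$, take expectations, and use Minkowski's inequality:

$$\begin{aligned}\sqrt{\log n}&\le\sqrt\lambda+\sqrt{\mathbb E\psi_l(Z'')}+\sigma\sqrt{H(\nu)}+\sigma\sqrt\lambda\\&\le\sqrt{1+\sigma^2}\,\Big(\sqrt{2\lambda}+\sqrt{\log(1/\bar q)}\Big).\end{aligned}$$

As $1+\sigma^2=1/(1-\rho)$, it follows that

$$\log(1/\bar q)\ge(1-\rho)\log n-\sqrt{8\lambda\log n}.$$

Now $S_l\le\bar q$, and Lemma 2 with $T=\log n$ gives (11). The last statement follows from Theorem 1, because $1-\rho-\theta=\rho(1-\rho)/(\delta+\rho)$. ∎

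## 5. EXPLICIT EXPONENTS

We first consider a *common field*, meaning $a_1=\dots=a_K=a$, so that all pairs of nodes have correlation $\rho$. The vector chromatic number $\chi_v$ of $\Gamma$ is the least real number greater than one for which there are unit vectors with $\langle v_k,v_l\rangle\le-1/(\chi_v-1)$ on every edge [12].

**Theorem 3** *For a common field, put $\beta=\chi_v/(\chi_v-1)$. Then*

$$\gamma=\frac{2}{1+2\beta\sigma^2+\sqrt{(1-2\beta\sigma^2)^2+4\beta^2\sigma^2}}. \tag{12}$$

*Moreover, $\gamma_d=\gamma$ whenever $\mathbb R^d$ contains an optimal vector coloring, and in particular when $d\ge K$.*

*Proof.* The right side of (12) is $1/\Lambda$, where $\Lambda\ge1$ is the largest eigenvalue of

$$Q=\begin{pmatrix}1&\beta\sigma\\ \beta\sigma&2\beta\sigma^2\end{pmatrix}.$$

Let $\xi$ be a positive eigenvector for $\Lambda$ with $\|\xi\|^2=1/\Lambda$, and let $(v_k)$ be an optimal vector coloring. Set $w_k=\xi_1v_k$, $X_k=\xi_2v_ka^T$ and $u_k=t_k=0$. Every cost is $1/\Lambda$. On each edge,

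$$\|w_l+\sigma(X_l-X_k)a\|^2=\xi_1^2+(2\sigma\xi_1\xi_2+2\sigma^2\xi_2^2)\big(1-\langle v_k,v_l\rangle\big)\ge\xi^TQ\xi=1.$$

This proves the upper bound.

For the lower bound we use the known dual description of $\chi_v$ (see [13]), which we rederive. Put $\tau=\beta-1$. By definition, $-\tau=\min_Y\max_\pi\langle\pi,Y\rangle$. Here $Y$ is positive semidefinite with unit diagonal, and $\pi$ is a symmetric nonnegative matrix supported on the edges whose entries sum to one.

Take a saddle point and let $\pi_k=\sum_l\pi_{kl}$. Then $Y_{kl}=-\tau$ wherever $\pi_{kl}>0$. Also $Y$ minimizes $\langle\pi,\cdot\rangle$, and the identity matrix is strictly feasible for that problem. Semidefinite duality gives a diagonal $R$ with $\pi+R\succeq0$ and $(\pi+R)Y=0$. The diagonal of the last equation gives $R_{kk}=\tau\pi_k$.

For families of vectors indexed by cells, write

$$\|x\|_\pi^2=\sum_k\pi_k\|x_k\|^2,\qquad\mathcal E(w,x)=\frac12\sum_{k,l}\pi_{kl}\langle w_l-w_k,\,x_l-x_k\rangle.$$

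Since $\pi+R\succeq0$, we have $0\le\mathcal E(x,x)\le\beta\|x\|_\pi^2$, and hence $\mathcal E(w,x)\le\beta\|w\|_\pi\|x\|_\pi$. Given a feasible point of (5), put $x_k=X_ka$ and average the constraints with weights $\pi_{kl}$:

$$\begin{aligned}1&\le\|w\|_\pi^2+2\sigma\mathcal E(w,x)+2\sigma^2\mathcal E(x,x)+\sum_k\pi_k(u_k+t_k)\\&\le\Lambda\big(\|w\|_\pi^2+\|x\|_\pi^2\big)+\sum_k\pi_k(u_k+t_k)\\&\le\Lambda\max_kJ_k.\qquad∎\end{aligned}$$

The table evaluates (12) at $\rho=1/2$. These graphs have optimal vector colorings in the plane, so one complex coefficient per node ($d=2$) suffices. Rates are shown up to factors $n^{o(1)}$.

| Graph | $\chi_v$ | Dual value | Best local policy | Price-based policies |
|---|---|---|---|---|
| Bipartite | $2$ | $\Theta(1)$ | $n^{-1/5}$ | at most $n^{-1/2}$ |
| Five-cycle | $\sqrt5$ | $\Theta(1)$ | $n^{-0.220\ldots}$ | at most $n^{-1/2}$ |
| Triangle | $3$ | $\Theta(1)$ | $n^{-0.262\ldots}$ | at most $n^{-1/2}$ |

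For bipartite graphs, (12) equals $(1-\rho)/(1+3\rho)$, so the lower bound in Theorem 1(c) is attained. The first part of the next proposition shows that the upper bound is attained too. The other parts describe the largest possible gap and the correlation needed to keep it bounded.

**Proposition 1** *(a) If the $a_k$ are orthonormal, $\Gamma$ is $\delta$-regular and $d\ge K$, then $\gamma_d=(1-\rho)/(1+\rho/\delta)$.*

*(b) We always have $D/P\le m$. For any fixed $d\ge2$, $\rho\in(0,1)$ and $\epsilon>0$, there is a complete graph with a common field for which $D/P\ge m^{1-\epsilon}$ for all large $n$.*

*(c) Fix $\Gamma$, the $a_k$ and $d\ge K$, and let $\rho$ depend on $n$. Then $D/P$ stays bounded if and only if $(1-\rho)\log n$ stays bounded.*

*Proof.* (a) By Cauchy–Schwarz,

$$\|w_l+\sigma(X_l-X_k)a_l\|^2\le\theta^{-1}\big(\|w_l\|^2+\|X_la_l\|^2+\delta\|X_ka_l\|^2\big).$$

Sum the $K\delta$ constraints and use $\sum_l\|X_ka_l\|^2=\|X_k\|^2$. This gives $K\delta\le\theta^{-1}\delta\sum_kJ_k$, so $\gamma_d\ge\theta$. Theorem 1(c) gives equality.

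(b) Full power at all nodes gives $r^i\ge\mathbb E\log(1+g^i/m)\ge c_0/m$, while $D\le c_0$. For the second claim, take an optimal point of (5). The $K$ pairs $(X_ka,t_k)$ lie in a bounded subset of $\mathbb R^{d+1}$ that does not depend on $K$. For any $\eta>0$ and large $K$, two of them are within distance $\eta$. Their constraint gives

$$1\le(\|w_l\|+\sigma\eta)^2+u_l+t_l+\eta\le\gamma_d+(2\sigma+1)\eta+\sigma^2\eta^2.$$

So $\gamma_d\to1$ as $K\to\infty$. Fix $K$ with $\gamma_d>1-\epsilon$ and apply (10).

(c) Necessity follows from Theorem 1(b), since $\gamma\ge(1-\rho)/4$. For sufficiency, let each node of cell $k$ use full power when the $k$th coordinate of its observation is positive, and stay silent otherwise. Consider the event that $(Za_k)_k\ge0$ and $(Za_l)_l\le-s/\sigma$ for all $l\sim k$. These are independent standard Gaussians and $s/\sigma$ is bounded, so the event has probability bounded away from zero.

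Given $Z$ in this event, node $i$ of cell $k$ transmits with probability at least $1/2$. Each of its at most $\delta n$ interferers transmits independently with probability at most $1/n$. Hence node $i$ transmits free of interference with overall probability at least $2\eta$, for some constant $\eta>0$. Since $\Pr(g^i<\eta)\le\eta$, we get $r^i\ge\eta\log(1+\eta)$. ∎

## 6. CONCLUSION

For local policies with interference, statistical accuracy in the dual need not give an accurate allocation. In the clustered networks studied here, the ratio of the dual value to the optimal max-min rate is $n^{\gamma_d}$ up to logarithmic factors. With a common field and enough observed coefficients, the exponent depends on the graph only through its vector chromatic number. When $d\ge K$, recovering the policy from prices loses a further polynomial factor. A primal guarantee for the method of [4] therefore needs something that excludes these examples, such as noninterfering links or a shared source of randomness.
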